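\documentclass[manuscript,nonacm]{acmart}
\usepackage{xspace}
\usepackage{mathtools}

\newcommand{\ltlf}{\textsf{LTL}$_f$\xspace}
\newcommand{\tdfa}{\textsf{TDFA}\xspace}
\newcommand{\bdd}{\textsf{BDD}\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ev}{\mathcal{F}}
\newcommand{\Al}{\mathcal{G}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Next}{{\circ}}
\newcommand{\Wnext}{{\bullet}}
\newcommand{\Last}{\mathit{last}}
\newcommand{\init}{\mathit{init}}
\newcommand{\SWin}{\mathit{SWin}}
\newcommand{\EWin}{\mathit{EWin}}
\newcommand{\CPre}{\mathit{CPre}}
\newcommand{\fp}[1]{\mathsf{fp}(#1)}
\newcommand{\tcl}[1]{\mathsf{tcl}(#1)}

\begin{document}

\title{Limits of State Entailment in On-the-fly Synthesis for \textsf{LTL} over Finite Traces: Monotone Pruning Can Cost Almost the Whole Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}

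\begin{abstract}
On-the-fly synthesis for Linear Temporal Logic over finite traces (\ltlf) tries to decide realizability without building the whole automaton. Xiao et al.\ prune the search by state entailment and guide it by models of the current state. We determine how much such pruning can save in the worst case. We let a solver describe its winning states by an arbitrary monotone circuit of entailment and satisfiability tests, over formulas of its choice. The described set must contain the initial state, contain only winning states, and be closed under the winner's moves. We call the circuit a certificate. Every run of the algorithm of Xiao et al.\ that visits $N$ states yields a certificate with at most $N+1$ gates, and $M+1$ gates always suffice, where $M$ is the size of the minimal automaton. For every $\varepsilon>0$, we construct specifications with $O(m^2)$ distinct temporal subformulas and $M=2^{\Theta(2^m)}$ whose certificates all have at least $M^{1-\varepsilon}$ gates. This holds for unrealizable specifications and also for specifications realized by a constant strategy. These formulas have polynomial size when subformulas are shared. Without sharing, we obtain the bound $2^{\Omega(2^{n/2})}$ for formulas of length $O(n^2)$. Both bounds are unconditional. If negation is allowed, the realizable specifications of the first family have certificates of size polylogarithmic in $M$, and any doubly exponential lower bound would imply $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$.
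\end{abstract}

\keywords{Synthesis, Realizability, \textsf{LTL} over Finite Traces, State Entailment, Monotone Circuits}

\maketitle

\section{Introduction}

Synthesis from \ltlf specifications~\cite{GV13,GV15} reduces to a reachability game on a deterministic automaton, which may be doubly exponential in the formula. The on-the-fly framework of Xiao et al.~\cite{X24} generates this automaton by formula progression and stops as soon as the winner of the initial state is known. It comes with two optimizations. \emph{Model guidance} steers the search along a shortest model of the current state. \emph{State entailment} declares a state system-winning if a known system-winning state entails it, and treats environment-winning states dually. Xiao et al.\ name on-the-fly minimization and better search heuristics as ways to reduce the search further.

How far can this line of improvement go? The 2EXPTIME-completeness of the problem~\cite{GV15} does not settle the question. It does not bound the search of a solver that is handed the best choices, and it does not compare the search with the size of the automaton. It leaves open, for instance, whether a perfect heuristic and a stronger form of entailment could always work with about $\sqrt M$ pieces of information, where $M$ is the number of states of the minimal automaton.

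Stronger forms of entailment are easy to imagine. A solver could generalize a winning state to a formula that is not a state. It could combine several entailment tests, count how many of them succeed, or store its winning states in a decision diagram. Such changes can have a large effect. We give a specification on which the algorithm of~\cite{X24} visits at least $M=2^{2^n}$ states under every heuristic, while a counting argument needs $O(\log M)$ steps. A useful lower bound should therefore cover more than the present algorithm.

All these methods use the fact that a state with more models is better for the system. We capture them by \emph{monotone rules}, which are circuits of nondecreasing gates that access a state only through its models. An entailment test against any formula costs one gate. A \emph{certificate} is a rule that describes a set of winning states which contains the initial state and is closed under the winner's moves. We charge nothing for finding or checking a certificate, so a lower bound on its size holds under every heuristic.

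Our main result (Theorem~\ref{thm:main}) is that certificates can need $M^{1-\varepsilon}$ gates, for every $\varepsilon>0$. The formulas have $O(m^2)$ distinct temporal subformulas and $M=2^{\Theta(2^m)}$. Since $M+1$ gates always suffice, the worst-case exponent of monotone pruning is exactly $1$, the same as that of listing the minimal automaton. The bound holds even when the system wins by keeping its only output true. It also holds for unrealizable specifications. These formulas are of polynomial size when repeated subformulas are shared. For formulas of length $O(n^2)$ written without sharing, we prove the bound $2^{\Omega(2^{n/2})}$ (Theorem~\ref{thm:length}).

The restriction to monotone rules matters in two ways. With negation, the realizable specifications of the main result have certificates of size $(\log M)^{O(1)}$. Moreover, a doubly exponential lower bound for rules with negation, on any family, would prove $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$ (Theorem~\ref{thm:negation}).

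\paragraph{Origin of the Results}
The automata, the games and the two optimizations are those of~\cite{X24}. Our counting argument adapts the bottleneck method~\cite{HC99,Juk99}, in the form given by Sokolov~\cite{Sok24}. Section~\ref{sec:related} credits the other ingredients. The contributions of this paper are:
\begin{itemize}
\item a model of pruning that covers state entailment, learned formulas, counting and symbolic winning regions;
\item a monotone separation problem whose circuit complexity is almost the number of its instances;
\item an \ltlf encoding of that problem whose minimal automaton is barely larger than the set of instances.
\end{itemize}

\section{Preliminaries}

\subsection{Linear Temporal Logic over Finite Traces}

A \emph{trace} is a nonempty finite sequence of letters, and a letter is a set of propositions. Positions start at $0$. We use \ltlf with strong next $\Next$, weak next $\Wnext$, until $\Until$, release $\mathcal R$, and the derived operators $\Ev$ and $\Al$. The formula $\Last=\Wnext\mathit{ff}$ holds exactly at the last position. We write $\theta\Rightarrow\theta'$ if every model of $\theta$ satisfies $\theta'$.

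We use all Boolean connectives, including exclusive or $\oplus$, and measure a formula after converting it to negation normal form. As in~\cite{X24}, $\tcl{\varphi}$ is the set of subformulas of $\varphi$ that are literals or have a temporal operator at the root. The \emph{length} of $\varphi$ is the size of its syntax tree.

A specification $(\varphi,\X,\Y)$ divides the propositions into inputs $\X$ and outputs $\Y$. In each round the system chooses $Y\subseteq\Y$, and then the environment chooses $X\subseteq\X$. The specification is \emph{realizable} if the system can ensure that some prefix of the play satisfies $\varphi$. When the partition is fixed, we also call $\varphi$ realizable.

\subsection{Transition-Based Automata and Their Games}

Formula progression maps a formula $\theta$ and a letter $\sigma$ to a formula $\fp{\theta,\sigma}$ such that, for every trace $\rho$,
\begin{equation}\label{eq:fp}
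\rho\models\fp{\theta,\sigma}\quad\text{iff}\quad\sigma\rho\models\theta .
\end{equation}
The transition-based deterministic finite automaton (\tdfa) of $\varphi$ is defined as follows~\cite{X24}. Its finite state set $S$ consists of the formulas reachable from $\init=\varphi$ by progression, up to propositional equivalence. The $\sigma$-successor of $s$ is $\fp{s,\sigma}$, and this transition is accepting iff $\sigma\models s$. Every state is a Boolean combination of members of $\tcl{\varphi}$, so $|S|\le 2^{2^{|\tcl{\varphi}|}}$. We write $M(\varphi)$ for the number of states up to semantic equivalence. This is the size of the minimal \tdfa.

For $W\subseteq S$, let
\begin{align*}
\CPre^S(W)&=\{s\mid\exists Y\,\forall X.\ X\cup Y\models s\text{ or }\fp{s,X\cup Y}\in W\},\\
\CPre^E(W)&=\{s\mid\forall Y\,\exists X.\ X\cup Y\not\models s\text{ and }\fp{s,X\cup Y}\in W\}.
\end{align*}
The set $\SWin$ of system-winning states is the least fixed point of $\CPre^S$. Its complement $\EWin$ is the greatest fixed point of $\CPre^E$. A state is in $\SWin$ iff it is realizable~\cite{X24}.

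The \emph{type} of a trace is the set of members of $\tcl{\varphi}$ that it satisfies. The type of $\sigma\rho$ is determined by $\sigma$ and the type of $\rho$. Each set of types defines an \ltlf language, and the language of each state has this form.

\section{Monotone Certificates}\label{sec:cert}

Throughout this section we fix a specification and its \tdfa.

\subsection{What a Certificate Is}

\begin{definition}[Monotone Rule]
A \emph{rule} is a finite acyclic circuit $C$ that assigns a real number $C(s)$ to each state $s$.
\begin{itemize}
\item An input is a real constant or a test $[\rho]$, where $\rho$ is a trace. The test has value $1$ if $\rho\models s$ and $0$ otherwise.
\item A gate computes the minimum or the maximum of any number of arguments, or any function $\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments.
\end{itemize}
Inputs and gates are called \emph{nodes}. The \emph{size} of $C$ is its number of gates.
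\end{definition}

As $S$ is finite, the tests $[\rho]$ define only finitely many functions on $S$. Hence a minimum or maximum over any set of traces is a single gate. For every formula $\theta$, however large, the test ``$\theta\Rightarrow s$'' is the gate $\min_{\rho\models\theta}[\rho]$. The test ``$s\wedge\theta$ is satisfiable'' is the gate $\max_{\rho\models\theta}[\rho]$. (The empty minimum is $1$ and the empty maximum is $0$.) The second kind includes ``$s\not\Rightarrow\theta'$'' and ``$s$ has a model of length at most $j$''.

\begin{definition}[Certificate]\label{def:cert}
A rule $C$ is a \emph{certificate} for a realizable specification if
\[
W=\{s\in S\mid C(s)>0\}\quad\text{satisfies}\quad\init\in W\subseteq\SWin\cap\CPre^S(W).
\]
It is a certificate for an unrealizable specification if
\[
W=\{s\in S\mid C(s)\le0\}\quad\text{satisfies}\quad\init\in W\subseteq\EWin\cap\CPre^E(W).
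\]
\end{definition}

The definition asks little of a solver. Suppose that it starts from the empty set, repeatedly adds some controllable predecessors of its current set, and stops once it has added $\init$. Its final set then satisfies the first condition. The set need not be the whole winning region, and only its final description is charged.

\subsection{How Solvers Produce Certificates}

We first consider a solver that keeps a list of formulas and prunes by entailment. The formulas need not be states.

\begin{lemma}\label{lem:list}
There is a certificate of size at most $|\Theta|+1$ if $\Theta$ is a finite set of formulas with one of the following properties.
\begin{enumerate}
\item All members of $\Theta$ are realizable, and one of them entails $\varphi$. For each $\theta\in\Theta$ there is $Y$ such that, for all $X$, either $X\cup Y\models\theta$ or a member of $\Theta$ entails $\fp{\theta,X\cup Y}$.
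\item All members of $\Theta$ are unrealizable, and $\varphi$ entails one of them. For each $\theta\in\Theta$ and each $Y$ there is $X$ such that $X\cup Y\not\models\theta$ and $\fp{\theta,X\cup Y}$ entails a member of $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Equation~(\ref{eq:fp}), progression preserves entailment. In case~(1), take the maximum of the tests ``$\theta\Rightarrow s$'' over $\theta\in\Theta$. If $\theta\Rightarrow s$, then $s$ is realizable, and the choice $Y$ for $\theta$ shows that $s\in\CPre^S(W)$. In case~(2), take the minimum of the tests ``$s\not\Rightarrow\theta$''. If $s\Rightarrow\theta$, then $s$ is unrealizable, and the replies $X$ for $\theta$ show that $s\in\CPre^E(W)$.
\end{proof}

By a \emph{run} we mean an execution of the on-the-fly algorithm of~\cite{X24}. It may choose edges in any order, and it may use either or both of the two optimizations.

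\begin{lemma}\label{lem:simulation}
The smallest certificate has size at most
\begin{enumerate}
\item $M(\varphi)+1$;
\item $N+1$, if some run visits $N$ states;
\item $2N$, if the realizable sets of types are represented by an ordered binary decision diagram (\bdd) with $N$ nodes and one variable per type, in any variable order.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Consider the states won by the winner of $\init$. Apply Lemma~\ref{lem:list} to one representative of each semantic equivalence class of these states.

(2) At the end of a run, every visited state is classified correctly~\cite{X24}. Let $\Theta$ consist of the visited states won by the winner of $\init$. We verify the one-step condition of Lemma~\ref{lem:list} in the order of classification. A state classified by entailment inherits the condition from an earlier state. Any other system-winning state is classified by testing precisely the condition in case~(1), against states classified earlier.

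Any other environment-winning state $s$ is classified only after the search has established, for each $Y$, one of the following facts.
\begin{itemize}
\item Some non-accepting edge $X\cup Y$ leads to $s$ itself, or to a state that entails a known environment-winning state. This is the required condition.
\item For some $X$, no model of $s$ begins with $X\cup Y$. This edge is non-accepting. Its successor is unsatisfiable and therefore entails $s$.
\item Every edge $X\cup Y$ is accepting, leads to a system-winning state, or leads to a visited state. Since $s\in\EWin$, one of these edges is non-accepting and leads to $\EWin$. Its successor is then visited, so it belongs to $\Theta$.
\end{itemize}

(3) The represented function is monotone, and so is the subfunction at each node. A node with variable $z$ and children $f_0,f_1$ thus satisfies $f_0\le f_1$ and computes $\max(f_0,\min(z,f_1))$. Replace each variable by $[\rho]$ for a trace $\rho$ of the corresponding type. The resulting rule is the indicator function of $\SWin$, which is a certificate.
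\end{proof}

\subsection{How Rules Go Beyond Entailment}

Monotone rules can be doubly exponentially more efficient than runs. Take inputs $p_1,\dots,p_n$, no outputs, and the formula
\[
\psi_n=\Ev\Big(\Next\mathit{tt}\wedge\bigwedge_{j=1}^n\big(p_j\leftrightarrow\Ev(\Last\wedge p_j)\big)\Big),
\]
which says that the last letter has occurred before.

\begin{lemma}\label{lem:repeat}
Every run on $\psi_n$ visits at least $M(\psi_n)=2^{2^n}$ states. On the other hand, a single monotone circuit with $O(2^n)$ gates describes sets $W_0,\dots,W_{2^n}$ such that $W_0\subseteq\CPre^S(\emptyset)$, $W_{j+1}\subseteq\CPre^S(W_j)$ and $\init\in W_{2^n}$.
\end{lemma}
\begin{proof}
After a prefix whose set of letters is $A$, the state accepts the traces whose last letter is in $A$ or occurs earlier in the trace. Up to equivalence, the states are therefore the sets $A$, and entailment is inclusion. A letter $\sigma$ is accepting if $\sigma\in A$, and it leads to $A\cup\{\sigma\}$.

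Let $W_j=\{A\mid |A|\ge 2^n-j\}$. These sets satisfy the stated inclusions. They are thresholds of the sum $|A|=\sum_\sigma[\sigma]$, so $O(2^n)$ gates describe all of them.

During a run, consider the family of supersets of the states classified so far. A set $A$ outside this family can be classified only when every $A\cup\{\sigma\}$ with $\sigma\notin A$ is inside. The family then gains $A$ and nothing else. It starts empty, and it contains all $2^{2^n}$ sets once the initial state $\emptyset$ is classified.
\end{proof}

\section{The Hard Specifications}\label{sec:construction}

\subsection{Construction Overview}

A play begins with a bit called the \emph{mode}. Two tables $u$ and $z$ of field elements follow. Their sum describes a hash function, and the rest of the play goes through all pairs of arguments. In mode $1$, the system wins at a pair whose hash values differ by $0$ or $1$. Such a pair always exists. In mode $0$, the environment wins by choosing $z=u$.

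A certificate must therefore separate the two modes after the first table. We show that a monotone rule can do this only by locating a suitable pair for $u+v$, given a mode-$1$ state with table $u$ and a mode-$0$ state with table $v$. Two features make the resulting bound tight. The hash function is linear in the table, so the automaton stores a single table. Also, even almost complete linear information about a table decides very few pairs.

\subsection{Hash Families}

Let $q=2^n$ and let $\FF$ be the field with $q$ elements. We identify its elements with $n$-bit strings, so that addition is bitwise $\oplus$, and with the numbers below $q$.

A \emph{hash family} consists of a set $I\subseteq\{0,\dots,q-1\}$ of size $r\ge2$ and functions $f_i:\FF\to\FF$ for $i\in I$. We require that any two distinct points are distinguished by some $f_i$. A \emph{table} is a vector $w\in\FF^I$, and it defines the function $h_w=\sum_{i\in I}w_if_i$.

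A \emph{check} is a triple $c=(x,x',t)$ with distinct $x,x'\in\FF$ and $t\in\{0,1\}$. We write $t_c=t$ and
\[
\ell_c(w)=h_w(x)+h_w(x').
\]
Thus $\ell_c$ is a nonzero linear form on $\FF^I$. The table $w$ \emph{passes} $c$ if $\ell_c(w)=t_c$.

\begin{lemma}\label{lem:cover}
Every table passes some check.
\end{lemma}
\begin{proof}
If $h_w$ is not injective, take a collision and $t=0$. Otherwise $h_w$ is a bijection, and we take the preimages of $0$ and $1$ with $t=1$.
\end{proof}

\begin{definition}[Evasive Family]
Let $2\le R\le r$. A set of checks is \emph{thin} if its forms $\ell_c$ span a space of dimension less than $R$. The family is \emph{$(R,K)$-evasive} if every thin set has at most $K$ elements.
\end{definition}

We use two families. In the \emph{lookup family}, $I=\FF$ and $f_i$ is the indicator of $i$, so $h_w(x)=w_x$. In the \emph{prime family} with parameter $m$, where $3\le m\le n$, the set $I$ consists of the primes below $2^m$ and $f_i(x)=x^i$. Here $f_2$ is injective, so it distinguishes all points.

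\begin{lemma}\label{lem:evasive}
The lookup family is $(R,2R^2)$-evasive for $2\le R\le q$. The prime family is $(r-1,\,2\cdot4^m)$-evasive.
\end{lemma}
\begin{proof}
For the lookup family, view the pairs $\{x,x'\}$ of a thin set as the edges of a graph. If the components have $n_1,n_2,\dots$ vertices, then the forms $w_x+w_{x'}$ have rank $\sum_j(n_j-1)<R$. The number of checks is at most $2\sum_jn_j(n_j-1)\le2R^2$.

For the prime family, the forms of a thin set have rank at most $r-2$. They therefore vanish on a space of tables of dimension at least two. By Gaussian elimination, this space contains two nonzero tables whose polynomials $\sum_iw_i\xi^i$ have different degrees. Call the polynomials $P$ and $Q$. Their degrees $d$ and $e$ are distinct primes. For every check $(x,x',t)$ of the thin set, $(x,x')$ is a common zero of
\[
P^*(\xi,\eta)=\frac{P(\xi)-P(\eta)}{\xi-\eta}\qquad\text{and}\qquad Q^*(\xi,\eta)=\frac{Q(\xi)-Q(\eta)}{\xi-\eta}.
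\]
The homogeneous parts of highest degree of $P^*$ and $Q^*$ are nonzero constant multiples of $(\xi^d-\eta^d)/(\xi-\eta)$ and $(\xi^e-\eta^e)/(\xi-\eta)$. As $d$ and $e$ are coprime, $\gcd(\xi^d-\eta^d,\xi^e-\eta^e)=\xi-\eta$ over every field. So these two parts are coprime. The highest part of a common factor of $P^*$ and $Q^*$ would divide both, hence $P^*$ and $Q^*$ are coprime too.

By B\'ezout's theorem, coprime bivariate polynomials of degrees $d-1$ and $e-1$ have at most $(d-1)(e-1)<4^m$ common zeros. Each zero accounts for at most two checks.
\end{proof}

\subsection{The Formulas}

Fix a hash family and put $B=2q^2$. The $2n+1$ bits of a number below $B$ encode a triple $(x,x',t)$. The propositions are $o$, the clock bits $k_0,\dots,k_{2n+2}$, and the data bits $a_1,\dots,a_n,b_1,\dots,b_n$. At each position they spell a number $k<4B$ and field elements $a$ and $b$.

A trace is \emph{$j$-clocked} if $k\equiv j+p\pmod{4B}$ at every position $p$. It is \emph{clocked} if it is $0$-clocked. Its \emph{mode} is the value of $o$ at position $0$. Its first table $u$ and its second table $z$ are read as follows: for $i\in I$, $u_i$ is the value of $a$ at position $i$, and $z_i$ is the value of $b$ at position $B+i$.

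\begin{definition}[The Language $L$]\label{def:language}
Every trace that is not clocked is in $L$. A clocked trace is in $L$ iff its last position is $2B+j$, where $j<B$ encodes a check $c$, and one of the following holds:
\begin{itemize}
\item the mode is $1$ and $\ell_c(u+z)=t_c$;
\item the mode is $0$ and $\ell_c(u+z)\ne0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:formula}
For the lookup family, $L$ is defined by a formula $\varphi$ of length $O(n^2)$ with $|\tcl{\varphi}|=O(n)$. For the prime family, $L$ is defined by a formula $\varphi$ with $n^{O(1)}$ distinct subformulas and $|\tcl{\varphi}|=O(n^2)$.
\end{lemma}
\begin{proof}
The formula $\lambda_j=\Ev(\Last\wedge k_j)$ gives, at every position, bit $j$ of the final clock value. Let $x,x',t$ be the triple spelled by $\lambda_0,\dots,\lambda_{2n}$. Equalities between tuples of formulas are read bit by bit. Define
\begin{align*}
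\mathit{Clock}&=\bigwedge_j\neg k_j\ \wedge\ \Al\Big(\Last\vee\bigwedge_j\big(\Next k_j\leftrightarrow(k_j\oplus\textstyle\bigwedge_{i<j}k_i)\big)\Big),\\
\mathit{Query}&=\Al\neg(k_{2n+2}\wedge k_{2n+1})\ \wedge\ \lambda_{2n+2}\ \wedge\ x\ne x'.
\end{align*}
The first formula defines the clocked traces. On these, the second says that the last position is $2B+j$, where $j<B$ encodes a check $c$. Suppose that an $n$-tuple $D$ of formulas spells $\ell_c(u+z)$ at position $0$ of every such trace. Then $L$ is defined by
\[
\varphi=\neg\mathit{Clock}\vee\Big(\mathit{Query}\wedge\big((o\wedge D=t)\vee(\neg o\wedge D\ne0)\big)\Big).
\]

For the lookup family, take
\[
D_j=\Ev(k=x\wedge a_j)\oplus\Ev(k=x'\wedge a_j)\oplus\Ev(k=B+x\wedge b_j)\oplus\Ev(k=B+x'\wedge b_j).
\]
Adding $B$ just sets bit $2n+1$, so each $D_j$ has length $O(n)$. The connectives $\oplus$ and $\leftrightarrow$ are nested to constant depth in $\varphi$. Negation normal form therefore changes the length by a constant factor.

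For the prime family, let $Z^0$ be a tuple of Boolean combinations of the propositions and the $\lambda_j$ that spells
\[
Z^0=\begin{cases}
a\cdot(x^i+x'^{\,i})&\text{if }k=i\text{ with }i\in I,\\
b\cdot(x^i+x'^{\,i})&\text{if }k=B+i\text{ with }i\in I,\\
0&\text{otherwise.}
\end{cases}
\]
Primality and field arithmetic have circuits of polynomial size, so $Z^0$ needs $n^{O(1)}$ distinct subformulas. For $0\le j\le2n+1$, define bit by bit
\[
Z^{j+1}=Z^j\oplus\big(\neg k_j\Until(k_j\wedge Z^j)\big).
\]
If a position $p<2B$ is divisible by $2^{j+1}$, then the first position from $p$ on that satisfies $k_j$ is $p+2^j$. By induction on $j$, at every position $p<2B$ divisible by $2^j$, the tuple $Z^j$ spells the sum of $Z^0$ over positions $p,\dots,p+2^j-1$. We can thus take $D=Z^{2n+2}$, which uses $n(2n+2)$ new until formulas.

In both cases, passing to negation normal form at most doubles the number of distinct temporal subformulas.
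\end{proof}

From now on, $\varphi$ is the formula of Lemma~\ref{lem:formula} for one of the two families.

\begin{lemma}\label{lem:size}
$M(\varphi)\le16\,q^{r+2}$.
\end{lemma}
\begin{proof}
The empty prefix contributes one state. All prefixes that are not clocked lead to states equivalent to $\mathit{tt}$. After a clocked prefix of length at least $3B$, the language of the state depends only on the length modulo $4B$.

Consider a shorter clocked prefix, and count the table entries not yet read as $0$. Since the forms $\ell_c$ are linear, the language of the state depends only on the length, the mode and the table $u+z$. Hence $M(\varphi)\le2+4B+6Bq^r\le8Bq^r$.
\end{proof}

\subsection{The Games}

We consider two partitions of the propositions. In the \emph{first specification} the only output is $o$. In the \emph{second specification} the outputs are $a_1,\dots,a_n$. In both, the environment controls the clock and the second table.

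Let $s^1_u$ and $s^0_u$ be states reached by clocked prefixes of length $B$ with first table $u$ and with modes $1$ and $0$, respectively. They are unique up to semantic equivalence, so the value of a rule on them is well defined.

\begin{lemma}\label{lem:game}
The first specification is realized within $3B$ rounds by the strategy that always outputs $\{o\}$. The second specification is unrealizable. Every certificate $C$ for either of them satisfies $C(s^1_u)>C(s^0_v)$ for all tables $u$ and $v$.
\end{lemma}
\begin{proof}
Consider a play of mode $1$. If its first $3B$ letters are not clocked, they form a trace in $L$. Otherwise $u+z$ passes a check by Lemma~\ref{lem:cover}, and the prefix that ends at this check is in $L$. In a play of mode $0$, the environment can keep the clock correct forever and choose $z=u$. Then $u+z=0$, and no prefix is in $L$. This proves the first two claims. It also shows that $s^1_u\in\SWin$ and $s^0_u\in\EWin$ under both partitions.

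Let $C$ be a certificate with set $W$, and fix a table $u$. For the first specification, let the system use the moves that witness $W\subseteq\CPre^S(W)$, while the environment keeps the clock and writes $u$. None of the first $B$ transitions is accepting, so the play stays in $W$ and reaches $s^1_u$ or $s^0_u$. Since $W\subseteq\SWin$, we obtain $s^0_u\notin W$ and $s^1_u\in W$.

For the second specification, let the system write $u$, while the environment uses the replies that witness $W\subseteq\CPre^E(W)$. No transition is accepting, so the prefix is clocked. The play stays in $W$ and reaches $s^1_u$ or $s^0_u$. Since $W\subseteq\EWin$, we obtain $s^1_u\notin W$ and $s^0_u\in W$.

In both cases $C(s^1_u)>0\ge C(s^0_u)$ for every $u$.
\end{proof}

The next lemma says that a trace which favors mode $1$ over mode $0$ identifies a passed check.

\begin{lemma}\label{lem:trace}
For every trace $\rho$ there is a check $c$ such that $u+v$ passes $c$ whenever $\rho\models s^1_u$ and $\rho\not\models s^0_v$.
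\end{lemma}
\begin{proof}
If there is no such pair $(u,v)$, any check will do. Otherwise $\rho$ is $B$-clocked, because $\rho\not\models s^0_v$. Since $\rho\models s^1_u$, it supplies a second table $z$ and ends at a check $c$. Both depend on $\rho$ alone. For every such pair, Definition~\ref{def:language} gives $\ell_c(u+z)=t_c$ and $\ell_c(v+z)=0$. Adding these equations yields $\ell_c(u+v)=t_c$.
\end{proof}

\section{Lower Bounds on Certificates}\label{sec:lower}

\subsection{Counting Bottlenecks}

Assume that the hash family is $(R,K)$-evasive, and fix a rule. A node $g$ \emph{separates} a pair of tables $(u,v)$ if $g(s^1_u)>g(s^0_v)$.

The following notions refer to a set $U$ of tables for mode $1$ and a set $V$ of tables for mode $0$. A set $\Phi$ of checks \emph{serves} $u\in U$ at $g$ if $u+v$ passes a check in $\Phi$ for every $v\in V$ such that $g$ separates $(u,v)$. Serving $v\in V$ is defined in the same way, with $u$ ranging over $U$. A member of $U$ or $V$ is \emph{narrow} at $g$ if a thin set serves it, and \emph{wide} otherwise. It remains narrow when other members are deleted from $U$ and $V$.

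\begin{lemma}\label{lem:wide}
Suppose that every $v\in V$ is served at $g$ by a set $\Phi_v$ of at most $2K$ checks. Then at most $(2K)^Rq^{r-R}$ members of $U$ are wide at $g$. The same holds with $U$ and $V$ exchanged.
\end{lemma}
\begin{proof}
We show that an affine subspace $H\subseteq\FF^I$ of codimension $j\le R$ contains at most $(2K)^{R-j}q^{r-R}$ wide members of $U$. The proof is by downward induction on $j$, and the case $j=0$ is the lemma.

\textbf{Basis.} If $j=R$, then $|H|=q^{r-R}$.

\textbf{Induction.} Let $j<R$, and let $\Phi_H$ be the set of checks $c$ such that $\ell_c$ is constant on $H$. These forms span a space of dimension at most $j$, so $\Phi_H$ is thin.

We may assume that $H$ contains a wide member of $U$. Choose one, $u_0$, that minimizes $g(s^1_{u_0})$. The set $\Phi_H$ does not serve $u_0$. Hence there is $v\in V$ such that $g$ separates $(u_0,v)$ and $u_0+v$ passes no check in $\Phi_H$.

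Let $u\in H$ be any wide member of $U$. By the choice of $u_0$, the node $g$ also separates $(u,v)$. So $u+v$ passes some $c\in\Phi_v$. This check is not in $\Phi_H$, since otherwise $\ell_c(u_0)=\ell_c(u)$ and $u_0+v$ would pass it. Thus $u$ lies in one of the sets
\[
\{w\in H\mid\ell_c(w)=t_c+\ell_c(v)\},\qquad c\in\Phi_v\setminus\Phi_H .
\]
There are at most $2K$ of them, and each is an affine subspace of codimension $j+1$. The induction hypothesis gives the bound.

For the exchanged statement, choose a wide $v_0\in H$ that maximizes $g(s^0_{v_0})$ and argue in the same way.
\end{proof}

\begin{lemma}\label{lem:bound}
If the hash family is $(R,K)$-evasive and $2K\le q$, then every certificate for either specification has at least $\frac12\big(\frac{q}{2K}\big)^R$ gates.
\end{lemma}
\begin{proof}
Put $\Delta=(2K)^Rq^{r-R}$ and start with $U=V=\FF^I$. We process the nodes in topological order. We maintain that all members of $U$ and $V$ are narrow at all processed nodes.

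A constant separates no pair. At a test $[\rho]$, the single check of Lemma~\ref{lem:trace} serves all tables, and it forms a thin set because $R\ge2$. So inputs need no deletion. For a gate $g$ there are three cases.
\begin{itemize}
\item The gate is a minimum. Given $v\in V$, choose an argument $g'$ with $g'(s^0_v)=g(s^0_v)$. If $g$ separates $(u,v)$, then so does $g'$. Hence every $v\in V$ is narrow at $g$, and is served by at most $K$ checks. By Lemma~\ref{lem:wide}, at most $\Delta$ members of $U$ are wide.
\item The gate is a maximum. Symmetrically, every $u\in U$ is narrow, and at most $\Delta$ members of $V$ are wide.
\item The gate is a nondecreasing function of $g_1$ and $g_2$. A pair separated by $g$ is separated by $g_1$ or by $g_2$. So every member of $U$ and $V$ is served at $g$ by a union of two thin sets. By Lemma~\ref{lem:wide}, each of $U$ and $V$ has at most $\Delta$ wide members.
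\end{itemize}
Deleting all wide members restores the invariant. Each gate thus removes at most $\Delta$ tables from each side.

Suppose that there are fewer than $q^r/(2\Delta)=\frac12(q/2K)^R$ gates. Then $U$ and $V$ both end with more than $q^r/2$ members. Take $u\in U$ and a thin set $\Phi$ that serves $u$ at the output node. By Lemma~\ref{lem:game}, the output separates every pair. Hence $u+v$ passes a check in $\Phi$ for every $v\in V$. As each $\ell_c$ is nonzero, a given check is passed by $u+v$ for exactly $q^{r-1}$ tables $v$. Therefore $|V|\le Kq^{r-1}\le q^r/2$, a contradiction.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are formulas $\varphi_m$, for all sufficiently large $m$, with the following properties. The implied constants depend on $\varepsilon$.
\begin{enumerate}
\item The formula $\varphi_m$ has $O(m)$ propositions and $m^{O(1)}$ distinct subformulas, and $|\tcl{\varphi_m}|=O(m^2)$.
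\item Its minimal automaton has $M=2^{\Theta(2^m)}$ states.
\item Under one partition of the propositions, $\varphi_m$ is realized by a constant strategy within $2^{O(m)}$ rounds. Under another, it is unrealizable.
\item Under both partitions, the size of the smallest certificate is between $M^{1-\varepsilon}$ and $M+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $\varepsilon<1$. Put $\kappa=\lceil3/\varepsilon\rceil$ and $n=\kappa m$, and use the prime family. Lemmas~\ref{lem:formula} and~\ref{lem:game} give (1) and (3).

Let $G$ be the size of the smallest certificate under either partition. Lemma~\ref{lem:simulation} gives $G\le M+1$. By Lemma~\ref{lem:evasive}, we can apply Lemma~\ref{lem:bound} with $R=r-1$ and $2K=2^{2m+2}\le q$. Together with Lemma~\ref{lem:size}, this yields
\[
\log_2G\ge(n-2m-2)(r-1)-1\qquad\text{and}\qquad\log_2M\le n(r+2)+4 .
\]
The number of primes below $2^m$ is $r=\Theta(2^m/m)$. Both right-hand sides are therefore $\Theta(2^m)$, which proves (2). Their ratio tends to $1-2/\kappa>1-\varepsilon$, which proves (4).
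\end{proof}

By Lemmas~\ref{lem:list} and~\ref{lem:simulation}, the bound transfers to concrete methods.

\begin{corollary}
On the specifications of Theorem~\ref{thm:main}, every run visits at least $M^{1-\varepsilon}-1$ states. Every set of learned formulas as in Lemma~\ref{lem:list} has at least that many members. Every ordered \bdd for the realizable sets of types has at least $M^{1-\varepsilon}/2$ nodes.
\end{corollary}

The syntax trees of the formulas $\varphi_m$ are exponentially larger than their sets of subformulas. The lookup family gives a doubly exponential bound for formulas that are short even as trees.

\begin{theorem}\label{thm:length}
For every $n\ge5$ there is a formula $\varphi$ of length $O(n^2)$, with $|\tcl{\varphi}|=O(n)$, that is realized by a constant strategy under one partition and is unrealizable under another. Under both partitions, every certificate has at least $2^{\lfloor2^{(n-3)/2}\rfloor-1}$ gates.
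\end{theorem}
\begin{proof}
Use the lookup family with $R=\lfloor\sqrt{q/8}\rfloor\ge2$ and $K=2R^2$. Then $q/(2K)\ge2$. The claim follows from Lemmas~\ref{lem:evasive}, \ref{lem:formula}, \ref{lem:game} and~\ref{lem:bound}.
\end{proof}

\section{The Role of Monotonicity}

A \emph{certificate with negation} is a Boolean circuit over the tests $[\rho]$ that satisfies Definition~\ref{def:cert}. It may use negation gates as well as conjunctions and disjunctions of any fan-in.

\begin{theorem}\label{thm:negation}
\begin{enumerate}
\item The realizable specifications of Theorem~\ref{thm:main} have certificates with negation of size $2^{O(m)}=(\log M)^{O(1)}$.
\item If $\mathsf{EXP}\subseteq\mathsf{P/poly}$, then every specification $(\varphi,\X,\Y)$ has a certificate with negation of size $2^{O(|\tcl{\varphi}|)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $0\le j<3B$, fix a $j$-clocked trace $\rho_j$ of length $4B$. Let $E_j$ be the set of states that have a $j$-clocked model and are not satisfied by $\rho_j$. By Definition~\ref{def:language}, the state reached by a prefix is in $E_j$ iff the prefix is clocked, has length $j$, and has a proper clocked extension in $L$. Here the empty prefix counts as clocked.

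Let $i=\max I$. For $1\le j\le B+i$, fix three $j$-clocked continuations that end at the check $c=(0,1,0)$ and differ only in $z_i$, which takes three distinct values. As $f_i(0)+f_i(1)=1$, they give three distinct values of $\ell_c(u+z)$. A state of $E_j$ is therefore satisfied by at most one of them in mode $1$, and by at least two in mode $0$. Let $W_j$ be the set of states in $E_j$ satisfied by at most one of them. For all other $j<3B$ let $W_j=E_j$, and put $W_{3B}=\emptyset$.

We claim that the output $\{o\}$ witnesses $W_j\subseteq\CPre^S(W_{j+1})$. A letter with a wrong clock value is accepting, so consider a letter with the right value. If $j\le B+i$, the new prefix has mode $1$ and length at most $2B$. Its state is in $W_{j+1}$ by Lemma~\ref{lem:cover}. If $j>B+i$, both tables are complete, and membership of a clocked extension in $L$ depends only on its length. So the transition is accepting or leads to $W_{j+1}$.

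It follows that $W=\bigcup_jW_j$ contains $\init$ and is contained in $\SWin\cap\CPre^S(W)$. Each $W_j$ takes $O(1)$ gates, so $W$ takes $O(B)=2^{O(m)}$ gates.

(2) Let $N=2^{|\tcl{\varphi}|}$. There are at most $N$ types, and at most $N$ letters over the propositions that occur in $\varphi$. Consider the following decision problem. The input lists the partition, the types of the one-letter traces, the map from $\sigma$ and the type of $\rho$ to the type of $\sigma\rho$, and a set of types. The question is whether this set is realizable.

The input has size $N^{O(1)}$. The answer is found by solving a reachability game on the sets of types, so the problem is in $\mathsf{EXP}$. By assumption it has circuits of size $N^{O(1)}$. Fix all inputs except the set of types, and supply that set by one test $[\rho]$ per type. The resulting circuit is the indicator function of $\SWin$.
\end{proof}

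\section{Related Work}\label{sec:related}

\paragraph{On-the-fly Synthesis and Subsumption}
Forward \ltlf synthesis has been developed in~\cite{GFLVXZ22,X24}, and more recently with multi-terminal decision diagrams~\cite{DZPGV25} and under partial observability~\cite{ACD26}. State entailment is a semantic relative of the subsumption used by antichain algorithms~\cite{DDHR06,FJR09}. Lemma~\ref{lem:repeat} is an elementary argument about such algorithms, and we include it to motivate the model. The representation in Lemma~\ref{lem:simulation}(3) is modeled on the symbolic subset construction studied by Zhu et al.~\cite{ZTPV21}.

\paragraph{Lower Bounds for Temporal Logic}
Deterministic automata for temporal formulas can be doubly exponential~\cite{KR10}. Such bounds concern the whole automaton, whose construction is what on-the-fly methods try to avoid. The closest work is that of Bansal et al.~\cite{BLTVW23}. They show that checking a given non-terminating strategy against an \ltlf formula is EXPSPACE-complete, and that B\"uchi automata for its counterexamples can need $2^{2^{\Omega(\sqrt{|\varphi|})}}$ states. This already indicates that a small strategy can be hard to justify. We borrow their device of reading a query from the end of the trace. Their results do not bound circuits that describe sets of states, and we know of no earlier bound on such circuits that nearly matches the minimal automaton.

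\paragraph{Monotone Circuits}
Superpolynomial lower bounds for monotone circuits begin with Razborov~\cite{Raz85} and Alon and Boppana~\cite{AB87}. They were extended to real gates by Pudl\'ak~\cite{Pud97} and by Haken and Cook~\cite{HC99}. Extracting a separating circuit from a proof, as in Lemma~\ref{lem:game}, is the idea of feasible interpolation~\cite{Kra97,Pud97}. The deletion process and the choice of an extremal table in Section~\ref{sec:lower} follow~\cite{HC99,Juk99,Sok24}, with rank in place of the number of constraints. Collision problems were used for related bounds by Hrube\v{s} and Pudl\'ak~\cite{HP17} and by Beame and Whitmeyer~\cite{BW25}, and our lookup family is a variant of these. Pairwise coprime degrees come from the subspace-evasive sets of Dvir and Lovett~\cite{DL12}.

The classical separation problems, such as cliques against colorings, have far more instances than the proved number of gates. A direct encoding puts all these instances in the automaton, and so does not give a bound polynomial in $M$. The prime family and Lemma~\ref{lem:size} close this gap.

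\section{Concluding Remarks}

Generalizing state entailment can give a doubly exponential gain on particular specifications. In the worst case, however, no monotone semantic rule reduces the cost from $M$ to $M^{1-\varepsilon}$, whatever heuristic guides the search and even if the automaton is minimal. A solver that escapes the bound must leave the model of Section~\ref{sec:cert}. It could, for example, inspect the syntax of states or use non-monotone tests as in Theorem~\ref{thm:negation}. Two questions remain open. The first is whether the exponent $1-\varepsilon$ can be reached, with doubly exponential $M$, by formulas of polynomial length without sharing. The second is which inexpensive non-monotone tests help on practical specifications.

\begin{thebibliography}{99}

\bibitem{ACD26} Nadav Alon, Supratik Chakraborty, Alexandre Duret-Lutz, Dror Fried, Lucas M. Tabajara, Moshe Y. Vardi, and Shufang Zhu. 2026. On-the-fly LTLf Synthesis under Partial Observability. arXiv:2604.26688.

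\bibitem{AB87} Noga Alon and Ravi B. Boppana. 1987. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1--22.

\bibitem{BLTVW23} Suguman Bansal, Yong Li, Lucas M. Tabajara, Moshe Y. Vardi, and Andrew Wells. 2023. Model Checking Strategies from Synthesis over Finite Traces. In \emph{ATVA}. arXiv:2305.08319.

\bibitem{BW25} Paul Beame and Michael Whitmeyer. 2025. Multiparty Communication Complexity of Collision-Finding and Cutting Planes Proofs of Concise Pigeonhole Principles. In \emph{ICALP}.

\bibitem{GFLVXZ22} Giuseppe De Giacomo, Marco Favorito, Jianwen Li, Moshe Y. Vardi, Shengping Xiao, and Shufang Zhu. 2022. LTLf Synthesis as AND-OR Graph Search: Knowledge Compilation at Work. In \emph{IJCAI}.

\bibitem{GV13} Giuseppe De Giacomo and Moshe Y. Vardi. 2013. Linear Temporal Logic and Linear Dynamic Logic on Finite Traces. In \emph{IJCAI}, 854--860.

\bibitem{GV15} Giuseppe De Giacomo and Moshe Y. Vardi. 2015. Synthesis for LTL and LDL on Finite Traces. In \emph{IJCAI}, 1558--1564.

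\bibitem{DDHR06} Martin De Wulf, Laurent Doyen, Thomas A. Henzinger, and Jean-Fran\c{c}ois Raskin. 2006. Antichains: A New Algorithm for Checking Universality of Finite Automata. In \emph{CAV}.

\bibitem{DZPGV25} Alexandre Duret-Lutz, Shufang Zhu, Nir Piterman, Giuseppe De Giacomo, and Moshe Y. Vardi. 2025. Engineering an LTLf Synthesis Tool. arXiv:2507.02491.

\bibitem{DL12} Zeev Dvir and Shachar Lovett. 2012. Subspace Evasive Sets. In \emph{STOC}.

\bibitem{FJR09} Emmanuel Filiot, Naiyong Jin, and Jean-Fran\c{c}ois Raskin. 2009. An Antichain Algorithm for LTL Realizability. In \emph{CAV}, 263--277.

\bibitem{HC99} Armin Haken and Stephen A. Cook. 1999. An Exponential Lower Bound for the Size of Monotone Real Circuits. \emph{J. Comput. System Sci.} 58, 326--335.

\bibitem{HP17} Pavel Hrube\v{s} and Pavel Pudl\'ak. 2017. Random Formulas, Monotone Circuits, and Interpolation. In \emph{FOCS}.

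\bibitem{Juk99} Stasys Jukna. 1999. Combinatorics of Monotone Computations. \emph{Combinatorica} 19, 65--85.

\bibitem{Kra97} Jan Kraj\'{\i}\v{c}ek. 1997. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. \emph{J. Symbolic Logic} 62, 457--486.

\bibitem{KR10} Orna Kupferman and Adin Rosenberg. 2010. The Blow-Up in Translating LTL to Deterministic Automata. In \emph{MoChArt}.

\bibitem{Pud97} Pavel Pudl\'ak. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic} 62, 981--998.

\bibitem{Raz85} Alexander A. Razborov. 1985. Lower bounds on the monotone complexity of some Boolean functions. \emph{Doklady Akademii Nauk SSSR} 281, 798--801.

\bibitem{Sok24} Dmitry Sokolov. 2024. Random $(\log n)$-CNF Are Hard for Cutting Planes (Again). In \emph{STOC}.

\bibitem{X24} Shengping Xiao, Yongkang Li, Shufang Zhu, Jun Sun, Jianwen Li, Geguang Pu, and Moshe Y. Vardi. 2024. On-the-fly Synthesis for LTL over Finite Traces: An Efficient Approach that Counts. arXiv:2408.07324.

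\bibitem{ZTPV21} Shufang Zhu, Lucas M. Tabajara, Geguang Pu, and Moshe Y. Vardi. 2021. On the Power of Automata Minimization in Reactive Synthesis. arXiv:2008.06790.

\end{thebibliography}

\end{document}
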